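\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\shortsection}[1]{\vspace{1ex}\noindent{\bf #1.}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\epsilon}
\newcommand{\emp}{\hat\mu_S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimally Measuring Concentration:\\ What Samples Reveal About Intrinsic Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If the input distribution is concentrated, every classifier with noticeable error has adversarial examples. Existing estimators of concentration converge in the limit, but their error at a feasible sample size is unknown. This paper determines how well concentration can be measured from polynomially many samples, for every perturbation norm on $\R^n$ and with no assumption on the distribution. The best possible approximation factor in the perturbation budget is, up to constants, a geometric invariant of the norm. It is $\Theta(\log n)$ for $\ell_\infty$ and $\Theta(\sqrt n)$ for $\ell_2$, and every other norm lies between these two. A number of samples independent of $n$ attains it, and for each $\ell_p$ a polynomial-time algorithm finds an error region that attains it. For data of intrinsic dimension $k$, a factor $O(\sqrt k\log n)$ is attainable in every norm. Finally, we show that any valid statistical evidence that a robust error region or a robust classifier exists can be turned into a learner that finds one from polynomially more samples.
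\end{abstract}

\section{Introduction}

Small perturbations of the input fool most trained classifiers \citep{szegedy}. One explanation blames the data. In a concentrated metric probability space, every set of noticeable measure is close to almost every point, so any classifier that errs at all often can be attacked almost everywhere \citep{gilmer,fawzi,curse,shafahi}. To test this explanation, \citet{mzme} estimate the concentration function from samples by searching over unions of simple sets. Their estimator converges as the number of samples and the complexity of the sets grow. On image benchmarks it finds error regions that expand far less than those of trained classifiers.

The convergence comes with no rate. At a fixed sample size the method bounds the concentration function from above, and one cannot tell how loose the bound is, or whether another method would do better. This leaves a basic question: \emph{how much can a feasible number of samples reveal about the intrinsic robustness of an arbitrary distribution?}

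\shortsection{Contributions}
We answer this question for every norm. An estimator has approximation factor $\rho$ if it locates the concentration function up to a factor $\rho$ in the perturbation budget and a small additive error in measure. We attach to each norm a number $\Delta$, its \emph{concentration index}, and prove the following (see Table~\ref{tab:summary}).
\begin{itemize}
\item A plug-in estimator has factor $O(\Delta)$ with a sample size independent of the dimension (Theorem~\ref{thm:plugin}). No estimator with polynomially many samples has factor $o(\Delta)$ (Theorem~\ref{thm:lower}).
\item Every norm has $c\log n\le\Delta\le\sqrt{2n}$. We compute $\Delta$ up to constants for all $\ell_p$ norms, and for these we find explicit error regions within the optimal factor in polynomial time (Theorems~\ref{thm:index}--\ref{thm:poly}).
\item In every norm, a distribution of intrinsic dimension $k$ is no more concentrated than the $k$-dimensional sphere, up to a logarithmic factor. For such data the same estimator has factor $O(\sqrt k\log(e+n/k))$ (Theorem~\ref{thm:dimension}).
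\item On each individual distribution, two simple strategies match every valid statistical method, up to a polynomial loss in sample size. For showing that concentration is present, it is the plug-in estimator. For showing that it is absent, it is learning an explicit error region (Theorems~\ref{thm:lowercert} and~\ref{thm:uppercert}). The second statement also holds for robust classifiers.
\end{itemize}

\begin{table}[tb]
\caption{The optimal approximation factor for measuring concentration in $\R^n$, at fixed additive error.}\label{tab:summary}
\begin{center}
\begin{tabular}{lcc}
\toprule
\textbf{Perturbation norm} & \textbf{Optimal factor} & \textbf{Samples needed to do better}\\
\midrule
$\ell_\infty$ & $\Theta(\log n)$ & $\exp(\Omega(\sqrt n))$\\
$\ell_p$, $2\le p\le \ln n$ & $\Theta(p\,n^{1/p})$ & $\exp(\Omega(ne^{-p/2}))$\\
$\ell_p$, $1\le p\le 2$ & $\Theta(\sqrt n)$ & $\exp(\Omega(n))$\\
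any norm & $\Theta(\Delta)$ & superpolynomial\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\shortsection{Related Work}
The closest work is \citet{mzme}. \citet{prescott} replace its sets by half-spaces, which are optimal for Gaussian data, and \citet{zhangevans} take label uncertainty into account. For log-concave data, the recent proof of the Kannan--Lov\'asz--Simonovits conjecture \citep{bkl} shows that half-spaces are optimal up to a constant factor. We know of no earlier two-sided guarantee with polynomially many samples that holds for all distributions. \citet{pestov} observed that a small sample from a high-dimensional space does not share the concentration of that space. Our lower bounds exploit this through a standard resampling argument \citep[see][]{barber}.

Our tools come largely from metric geometry. The concentration index compares mean distance with the spread constant of \citet{abs}. It is a relative of the observable diameter \citep{gromov} and of average distortion into the line \citep{rabinovich}. Our cutting procedure is region growing \citep{lr}. Its use with coordinate cuts goes back to \citet{indyk} for $\ell_\infty$, and the moment estimate for $\ell_p$ resembles one of \citet{matousek}.

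For metrics of negative type, a $\sqrt k$ bound of the kind in Theorem~\ref{thm:dimension} is due to \citet{arv} and \citet{nrs}. The extension to all norms appears to be new. It rests on Theorem~\ref{thm:noise}, a metric form of the expander flows of \citet{arv}, and on the idea of \citet{naor} that a spectral gap limits distances in any $n$-dimensional norm up to a factor $\log n$. We prove Theorem~\ref{thm:noise} without the usual chaining of matchings. Instead we use a link between the stability of a Gaussian maximizer and the variance of the maximum, in the spirit of \citet{chatterjee}.

Theorem~\ref{thm:uppercert} is a statistical analogue of the equivalence between learning and refutation \citep{vadhan,kothari}. Its proof uses the pinning argument of \citet{montanari} and \citet{rt}.

\shortsection{Notation}
We fix a norm $\|\cdot\|$ on $\R^n$ with $n\ge8$, and write $|\cdot|$ for the Euclidean norm. Distances, balls and Lipschitz constants refer to $\|\cdot\|$ unless another metric is named. The $\eps$-expansion of a set $E$ is $E_\eps=\{x:\|x-x'\|\le\eps\text{ for some }x'\in E\}$. The empirical measure of a sample $S$ is $\emp$, and $\nu_A$ is the measure $\nu$ conditioned on $A$. A \emph{norming functional} of $z$ is a vector $t$ of dual norm at most $1$ with $\ip tz=\|z\|$. The letters $c,C$ denote positive universal constants whose values may change. For $p\in[1,\infty]$ we put $\bar p=\min\{\max\{p,2\},\ln n\}$.

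\section{Robustness and the Concentration Index}\label{sec:defs}

Suppose a classifier disagrees with the ground truth on a set $E$. Its risk is $\mu(E)$, and its adversarial risk at budget $\eps$ is $\mu(E_\eps)$. The following function is therefore the least adversarial risk of a classifier whose risk is at least $\alpha$. One minus its value is the \emph{intrinsic robustness} studied by \citet{mzme}.

\begin{definition}[Concentration Function]
For a probability measure $\mu$, let
\[
h(\mu,\alpha,\eps)=\inf\{\mu(E_\eps): E\text{ Borel},\ \mu(E)\ge\alpha\},
\]
with the convention $h=1$ for $\alpha>1$.
\end{definition}

The infimum is over all Borel sets, and so are all the guarantees below.

\begin{definition}[Accuracy]
Let $\rho\ge1$ and $\delta\in(0,1/2)$. A number $\hat h$ is a \emph{$(\rho,\delta)$-accurate} estimate for $(\mu,\alpha,\eps)$ if
\[
h(\mu,\alpha-\delta,\eps)-\delta\;\le\;\hat h\;\le\;h(\mu,\alpha+\delta,\rho\eps)+\delta .
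\]
\end{definition}

The smallest feasible $\rho$ turns out to depend on how far apart the points of a concentrated distribution can be.

\begin{definition}[Concentration Index]
For a probability measure $\nu$ with finite second moment and independent $X,X'\sim\nu$, let
\[
D(\nu)=\E\|X-X'\|,\qquad \sigma(\nu)^2=\sup\{\Var_\nu f: f\text{ is $1$-Lipschitz}\}.
\]
The \emph{concentration index} of the norm is $\Delta=\sup_\nu D(\nu)/\sigma(\nu)$, where $\nu$ is not a point mass.
\end{definition}

Both $D$ and $\sigma$ are continuous in the quadratic Wasserstein distance, so the supremum may be restricted to finitely supported measures. The uniform measure on two points shows that $\Delta\ge1$. The quantity $\sigma(\nu)$ is the scale beyond which adversarial examples are unavoidable. Indeed, the identity $\Var f=\frac12\E(f(X)-f(X'))^2$, applied to $f=\mathrm{dist}(\cdot,A)$, gives
\begin{equation}\label{eq:sep}
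\nu(A)\,\nu(B)\,\mathrm{dist}(A,B)^2\le\sigma(\nu)^2\qquad\text{for all sets }A,B.
\end{equation}

\section{Method for Measuring Concentration}\label{sec:method}

Our estimator does not restrict the family of sets. It computes the concentration function of a small sample over all of its subsets, at an enlarged budget. Put $C_\delta=C\delta^{-1}\ln^2(2/\delta)$. The proofs for this section are in Appendix~\ref{app:method}.

\begin{theorem}[Plug-in Estimator]\label{thm:plugin}
Let $\mu$ be any probability measure on $\R^n$. Let $\alpha,\gamma\in(0,1)$, $\eps>0$ and $\rho\ge C_\delta\Delta$. Let $S$ consist of $m\ge C\delta^{-2}(\delta^{-1}+\ln(1/\gamma))$ independent samples from $\mu$. Then $h(\emp,\alpha,\rho\eps)$ is $(\rho,\delta)$-accurate for $(\mu,\alpha,\eps)$ with probability at least $1-\gamma$.
\end{theorem}

The estimator uses only the pairwise distances in $S$. The proof splits $\mu$, up to a small remainder, into pieces that are more than $\eps$ apart, each of small measure or of diameter at most $\rho\eps$. The same splitting shows when concentration cannot be the cause of adversarial examples.

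\begin{corollary}\label{cor:none}
Suppose every ball of radius $R$ has $\mu$-measure at most $\delta$. Then $h(\mu,\alpha,\eps)\le\alpha+4\delta$ for all $\alpha\in(0,1)$ and all $\eps\le R/(C_\delta\Delta)$.
\end{corollary}

To use these results we need the size of the index.

\begin{theorem}[Size of the Index]\label{thm:index}
Every norm on $\R^n$ satisfies $c\ln n\le\Delta\le\sqrt{2n}$. For the $\ell_p$ norm with $1\le p\le\infty$,
\[
c\,\bar p\,n^{1/\bar p}\le\Delta\le C\,\bar p\,n^{1/\bar p}.
\]
\end{theorem}

Up to constants, the two usual threat models are thus the two extremes. No norm is easier to measure than $\ell_\infty$, and none is harder than $\ell_2$.

\subsection{Special Case of $\ell_\infty$}

The plug-in estimator returns a number. For $\ell_\infty$, \citet{mzme} also produce an error region, by a heuristic search over hyperrectangles. The next theorem shows that hyperrectangles are enough to reach the optimal factor, and that suitable ones can be found efficiently.

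\begin{theorem}\label{thm:boxes}
Let the norm be $\ell_p$ with $2\le p\le\infty$, and let $\rho=C\delta^{-3}\bar p\,n^{1/\bar p}$. There is an algorithm that uses $\mathrm{poly}(n,1/\delta)$ samples and arithmetic operations and has the following property. For every $\mu$, $\eps>0$ and $\alpha\le1-\delta$, with probability at least $0.99$ it outputs a union $E$ of axis-parallel boxes such that
\begin{equation}\label{eq:region}
\mu(E)\ge\alpha-\delta\qquad\text{and}\qquad\mu(E_\eps)\le h(\mu,\alpha+\delta,\rho\eps)+\delta .
\end{equation}
In particular, $\rho=O(\delta^{-3}\log n)$ for $\ell_\infty$.
\end{theorem}

\subsection{Special Case of $\ell_2$, and Arbitrary Norms}

For $\ell_2$, Theorem~\ref{thm:boxes} gives the factor $\sqrt n$. With directions chosen from the data, this factor can be reached in every norm. This covers $\ell_p$ for $p<2$.

\begin{theorem}\label{thm:poly}
Suppose the norm is given by an oracle for norming functionals, and let $\rho=C\delta^{-3}\sqrt n$. There is an algorithm that uses $\mathrm{poly}(n,1/\delta)$ samples, arithmetic operations and oracle calls and has the following property. For every $\mu$, $\eps>0$ and $\alpha\le1-\delta$, with probability at least $0.99$ it outputs a union $E$ of polyhedra satisfying \eqref{eq:region}.
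\end{theorem}

\subsection{Special Case of Low Intrinsic Dimension}

Images are often thought to have far fewer degrees of freedom than pixels. We use a weak form of this assumption, which involves no smoothness.

\begin{definition}[Intrinsic Dimension]
Let $k\ge1$. A measure has \emph{dimension at most $k$ at scale $\eps$} if it is supported on a union of at most $e^k$ balls of radius $\eps\sqrt k$.
\end{definition}

On the $k$-dimensional sphere, random noise causes errors once it is about $\sqrt k$ times longer than an adversarial perturbation \citep[compare][]{ford}. The same is true in every concentrated metric space, for a suitable kind of noise.

\begin{theorem}[Concentration Gives a Random Attack]\label{thm:noise}
Let $(\cX,\nu,d)$ be a finite metric probability space with $\sigma(\nu)\le\sigma$, and let $k\geq 1$. Suppose $\cX$ can be partitioned into at most $e^k$ cells of diameter at most $2\sigma\sqrt k$. Then there is an exchangeable pair $(X,Y)$, each with law $\nu$, such that
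\[
\E\,d(X,Y)\le52\,\sigma\sqrt k\qquad\text{and}\qquad\E(f(X)-f(Y))^2\ge\tfrac1{16}\Var_\nu f\quad\text{for all }f:\cX\to\R .
\]
\end{theorem}

The move from $X$ to $Y$ does not depend on the classifier. Yet for every error region $E$ it satisfies $\Pr[X\notin E,\,Y\in E]\ge\nu(E)(1-\nu(E))/32$. In a normed space, this limits how far apart the data can be.

\begin{theorem}[The Sphere is Nearly Extremal]\label{thm:dimension}
Let $\nu$ be finitely supported in $\R^n$, with $\sigma(\nu)\le\sigma$ and dimension at most $k$ at scale $\sigma$. Then, for every norm,
\[
D(\nu)\le\sigma\Delta_k,\qquad\text{where}\quad\Delta_k=C\sqrt k\,\ln(e+n/k).
\]
For $\ell_p$ with $1\le p\le2$ one can take $\Delta_k=C\sqrt k$. Moreover, if $\mu$ is any measure of dimension at most $k$ at scale $\eps$, then Theorem~\ref{thm:plugin} and Corollary~\ref{cor:none} hold for $\mu$ with $\Delta_k$ in place of $\Delta$.
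\end{theorem}

\begin{remark}
The factor $\sqrt k$ is attained by the cube $\{0,1\}^k$ in $\ell_1$. The logarithm cannot be removed altogether. A bounded-degree expander on $n$ vertices embeds isometrically in $\ell_\infty^n$ and has $k=\ln n$ and $D/\sigma\ge c\sqrt{k\ln n}$. We do not know the exact power of the logarithm.
\end{remark}

\section{Optimality}\label{sec:optimal}

This section shows that the method cannot be substantially improved, first in the worst case and then on each distribution. The proofs are in Appendix~\ref{app:optimal}.

\subsection{Optimality in the Worst Case}

\begin{theorem}\label{thm:lower}
Fix $\alpha=1/4$, $\delta=1/10$ and $\eps>0$. Suppose an estimator uses $m$ samples and, for every $\mu$, is $(\rho,\delta)$-accurate with probability at least $2/3$.
\begin{enumerate}
\item For every norm, if $\rho\le c\ln n$ then $m\ge c\,e^{c\sqrt n}$.
\item For every norm, if $\rho\le c\Delta$ then $m\ge c\,e^{c\Delta}$.
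\item For $\ell_p$, if $\rho\le c\,\bar p\,n^{1/\bar p}$ then $m\ge c\exp(c\,ne^{-\bar p/2})$.
\item For $\ell_1$ and an integer $k\le n$, if $\rho\le c\sqrt k$ then $m\ge c\,e^{ck}$. This holds even if accuracy is required only for measures of dimension at most $k$ at scale $\eps$.
\end{enumerate}
In particular, let $A\ge1$, let $n$ be large in terms of $A$, and let $m\le n^A$. Then $\rho\ge c\Delta/A$ for every norm.
\end{theorem}

\subsection{Optimality on Each Distribution}

A worst-case bound leaves open that some statistic says much more about a particular dataset. To address this we consider all statistics whose conclusions are valid without assumptions on the data.

\begin{definition}[Certificate]
Fix a metric space, $\alpha\in(0,1)$ and $\eps>0$. A possibly randomized statistic $T$ of $m$ samples is a \emph{lower certificate} if $\Pr[T\le h(\mu,\alpha,\eps)]\ge0.9$ for every $\mu$. It is an \emph{upper certificate} if $\Pr[T\ge h(\mu,\alpha,\eps)]\ge0.9$ for every $\mu$.
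\end{definition}

A lower certificate is evidence that adversarial examples are unavoidable. The plug-in estimator provides such evidence up to the slack $\delta$, and nothing else provides much more.

\begin{theorem}\label{thm:lowercert}
Let $T$ be a lower certificate that uses $m$ samples. For every $\mu$, every $\beta$ and every integer $M\geq 1$,
\[
\Pr_{\mu^m}[T>\beta]\;\le\;\Pr_{S\sim\mu^M}\big[h(\emp,\alpha,\eps)>\beta\big]+0.1+\frac{m^2}{2M}.
\]
\end{theorem}

If the $M$ points are more than $\eps$ apart, then $h(\emp,\alpha,\eps)\le\alpha+1/M$. When this is typical, no valid method with much fewer than $\sqrt M$ samples can detect any concentration at budget $\eps$.

An upper certificate is evidence that a robust error region exists. It need not exhibit one, and the plug-in estimator does not. \citet{mzme} point out that finding a robust classifier might be much harder than showing that one exists. In terms of samples, the gap is at most polynomial.

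\begin{theorem}[Certifying Implies Learning]\label{thm:uppercert}
Let $\cX$ be a metric space with at most $e^b$ points, $b\ge1$. Let $T$ be an upper certificate that uses $m$ samples, and let $\beta(\mu)$ be the least $\beta$ with $\Pr_{\mu^m}[T\le\beta]\ge2/3$. There is a randomized learner that uses $Cb\,(m+\delta^{-2})^2$ samples and, for every $\mu$, outputs with probability at least $0.9$ a set $E$ with
\[
\mu(E)\ge\alpha-\delta\qquad\text{and}\qquad\mu(E_\eps)\le\beta(\mu)+\delta .
\]
The same holds for classification. Let $\mu$ range over distributions on at most $e^b$ labeled examples $(x,y)$, and replace $h$ by the minimum over all classifiers $f$ of the adversarial risk $\mu\{(x,y): f(x')\ne y\text{ for some $x'$ within $\eps$ of }x\}$. Then the learner outputs a classifier whose adversarial risk is at most $\beta(\mu)+\delta$.
\end{theorem}

\begin{remark}
For images with $n$ eight-bit values, $b=O(n)$. By Theorem~\ref{thm:plugin}, $h(\emp,\alpha+\delta,C_\delta\Delta\eps)+\delta$ is an upper certificate. Hence, in every norm, $n\cdot\mathrm{poly}(1/\delta)$ samples suffice to find an explicit error region within the optimal factor. The learner in Theorem~\ref{thm:uppercert} depends on $T$ and need not be computationally efficient.
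\end{remark}

\section{Conclusion}

Without assumptions on the data, polynomially many samples determine the concentration function up to a factor $\Theta(\Delta)$ in the budget. For $\ell_\infty$ this factor is logarithmic. If no ball of radius $R$ holds much of the data, then concentration does not force adversarial examples at budgets well below $R/\log n$, whatever the distribution. For $\ell_2$ the factor is $\sqrt n$, or $\sqrt k$ for data of intrinsic dimension $k$, and a better guarantee needs either exponentially many samples or a model of the data. We have not optimized the dependence on $\delta$. It remains open whether an error region within the factor $O(\Delta)$ can be found in polynomial time for every norm.

\appendix

\section{Proofs of Theorems in Section~\ref{sec:method}}\label{app:method}

We begin with a cutting procedure and four lemmas that several of the proofs share.

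\subsection{Preliminary Lemmas}

The procedure takes a finitely supported measure $\nu$, a family $\cF$ of $1$-Lipschitz functions closed under negation, and parameters $w>0$, $\delta\in(0,1/2)$ and $\eta\in[0,1/2)$. Put
\[
L=\log_2(2/\delta),\qquad\tau=\delta/L,\qquad s=2w/\tau .
\]
Call a region $A$ \emph{heavy} if $\nu(A)>\delta$, and \emph{light} otherwise. A \emph{cut} of a heavy region $A$ is a pair $(f,t)\in\cF\times\R$ with
\[
\eta<\nu_A(f\ge t)\le\tfrac12\qquad\text{and}\qquad\nu_A(t-w\le f<t)\le\tau\,\nu_A(f\ge t).
\]
Start with the single region $\R^n$. While some heavy region $A$ has a cut, replace $A$ by its \emph{upper part} $A\cap\{f\ge t\}$ and its \emph{lower part} $A\cap\{f<t-w\}$, and discard the rest of $A$.

\begin{lemma}\label{lem:cut}
The procedure stops, and its final regions have the following properties.
\begin{enumerate}
\item Points in different regions are more than $w$ apart.
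\item The regions have total measure at least $1-\delta$. If $\eta>0$, at most $L/(\eta\delta)$ cuts are made.
\item If $A$ is heavy, $f\in\cF$, and $M$ is a median of $f$ under $\nu_A$, then
\[
\nu_A(|f-M|\ge u)\le2\max\{\eta,e^{-u/s}\}\qquad\text{for all }u>0 .
\]
\end{enumerate}
In particular, if $\eta=0$ and $\cF$ contains all $1$-Lipschitz functions, then $\sigma(\nu_A)\le2s$ for every heavy $A$.
\end{lemma}

\begin{proof}
Both parts of a cut contain fewer points of the support than $A$ does, so the procedure stops. Item 1 holds because each $f$ is $1$-Lipschitz.

Each time a point falls in an upper part, the measure of its region at least halves. Only heavy regions are cut, so this happens to each point at most $L$ times. The measures of all upper parts therefore sum to at most $L$. Hence the discarded measure is at most $\tau L=\delta$. Each upper part has measure more than $\eta\delta$, which bounds the number of cuts.

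For item 3, let $G(t)=\nu_A(f\ge t)$ and suppose $G(M+u)>\eta$. For $M<t\le M+u$ we have $\eta<G(t)\le1/2$. Since $(f,t)$ is not a cut, $G(t-w)>(1+\tau)G(t)$. Applying this $\lceil u/w\rceil$ times gives $G(M+u)\le(1+\tau)^{-u/w}\le e^{-u/s}$. The same argument applies to $-f$. When $\eta=0$, integrating the tail gives $\E(f-M)^2\le4s^2$.
\end{proof}

\begin{lemma}\label{lem:core}
Let $\nu$ be finitely supported with $\sigma(\nu)=1$. There is a measure $\nu'$ with $D(\nu')\ge D(\nu)-4$ under which every $1$-Lipschitz $f$ with median $M$ satisfies $\nu'(|f-M|\ge u)\le2e^{-u/576}$ for all $u>0$.
\end{lemma}

\begin{proof}
Run the procedure with all $1$-Lipschitz functions, $w=9$, $\delta=1/8$ and $\eta=0$. Then $s=576$, and the regions have total measure at least $7/8$. By \eqref{eq:sep}, they cannot be split into two groups that each have measure at least $1/8$. So no union of regions has measure in $[1/8,3/4]$, and it follows that some region $A$ has measure more than $3/4$. Let $\nu'=\nu_A$. Lemma~\ref{lem:cut} gives the tail bound. By Cauchy--Schwarz, $|\E_{\nu'}f-\E_\nu f|\le\nu(A)^{-1/2}\le2$ for every $1$-Lipschitz $f$. Applying this in each variable of $\|x-x'\|$ gives $|D(\nu')-D(\nu)|\le4$.
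\end{proof}

The next lemma is the classical bound on the $2$-summing norm, in the form we need.

\begin{lemma}\label{lem:trace}
Let $Z$ be a finitely supported random vector in $\R^n$, and let $V=V(Z)$ be a norming functional of $Z$. Then $(\E\|Z\|)^2\le n\max_t\E\ip tZ^2$, where $t$ ranges over the values of $V$.
\end{lemma}

\begin{proof}
Let $\Sigma=\E ZZ^\top$, with pseudo-inverse $\Sigma^+$. Since $Z$ lies in the range of $\Sigma$, Cauchy--Schwarz gives $(\E\ip VZ)^2\le\E\ip V{\Sigma V}\cdot\E\ip Z{\Sigma^+Z}$. The first factor is at most $\max_t\E\ip tZ^2$. The second is the rank of $\Sigma$.
\end{proof}

\begin{lemma}\label{lem:hard}
In each case below there is a measure $\nu$ with $\sigma(\nu)\le1$ such that independent $X,X'\sim\nu$ satisfy $\Pr[\|X-X'\|\le r]\le\pi$.
\begin{enumerate}
\item Any norm, with $r=c\ln n$ and $\pi=e^{-c\sqrt n}$.
\item Any norm with $\Delta\ge C$, with $r=c\Delta$ and $\pi=e^{-c\Delta}$.
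\item The $\ell_p$ norm, with $r=c\,\bar p\,n^{1/\bar p}$ and $\pi=\exp(-c\,ne^{-\bar p/2})$.
\item The $\ell_1$ norm and an integer $k\le n$, with $r=c\sqrt k$ and $\pi=e^{-ck}$. Here $\nu$ is supported on $2^k$ points.
\end{enumerate}
\end{lemma}

\begin{proof}
By rescaling, it suffices to get the stated ratio between $r$ and an upper bound on $\sigma(\nu)$. In cases 1 and 3, $X$ has independent coordinates with density $e^{-|t|}/2$. This law satisfies $\Var f\le4\E|\nabla f|^2$ \citep{bl}. The coordinates of $Y=X-X'$ are independent and symmetric, and $\Pr[Y_j\ge u]\ge e^{-u}/4$ for $u\geq 0$.

\emph{Case 1.} Choose the Euclidean structure whose unit ball is the ellipsoid of largest volume inside the unit ball of the norm. Then $\|x\|\le|x|$, so $\sigma(\nu)\le2$ in any orthonormal coordinates. The lemma of \citet{dr} gives vectors $t_1,\dots,t_n$ of dual norm $1$ such that $t_j$ has Euclidean distance at least $\sqrt{(n-j+1)/n}$ from the span of $t_1,\dots,t_{j-1}$. Use the Gram--Schmidt basis of these vectors as coordinates. For $j\le\lceil n/2\rceil$ we then have $\ip{t_j}Y=a_jY_j+b_j$, where $a_j\ge1/\sqrt2$ and $b_j$ depends only on $Y_1,\dots,Y_{j-1}$. Given these earlier coordinates, $|\ip{t_j}Y|\ge u/\sqrt2$ with probability at least $e^{-u}/4$. With $u=\frac12\ln n$ we get
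\[
\Pr[\|Y\|<u/\sqrt2]\le\big(1-1/(4\sqrt n)\big)^{n/2}\le e^{-\sqrt n/8}.
\]

\emph{Case 2.} Take a finitely supported measure with $\sigma=1$ and $D\ge\Delta/2$, and let $\nu$ be the measure that Lemma~\ref{lem:core} produces from it. Then $D(\nu)\ge\Delta/4$ and $\sigma(\nu)\le C$. Every $1$-Lipschitz function differs from its mean by $u$ or more with probability at most $Ce^{-cu}$. Apply this with $u=D(\nu)/4$, first to $x\mapsto\|x-X'\|$ and then to $x'\mapsto\E\|X-x'\|$. We get $\Pr[\|X-X'\|\le D(\nu)/2]\le Ce^{-c\Delta}$. The constant in front can be absorbed because $\Delta\ge C$.

\emph{Case 3.} The number $N$ of indices with $|Y_j|\ge\bar p/2$ is binomial with mean at least $N_0=ne^{-\bar p/2}/2$. By the Chernoff bound, $N>N_0/2$ except with probability $e^{-N_0/8}$. In that event
\[
\|Y\|_p\ge(\bar p/2)\max\{1,N_0/2\}^{1/p}.
\]
For $p\ge2$ this is at least $c\,\bar p\,n^{1/\bar p}$, and $\sigma(\nu)\le2$. For $p<2$ it is at least $cn^{1/p}$, and $\sigma(\nu)\le2n^{1/p-1/2}$.

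\emph{Case 4.} Let $\nu$ be uniform on $\{0,1\}^k\times\{0\}^{n-k}$. The Efron--Stein inequality gives $\sigma(\nu)\le\sqrt k/2$, and Hoeffding's inequality gives $\Pr[\|X-X'\|_1\le k/4]\le e^{-k/8}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:plugin} and Corollary~\ref{cor:none}}\label{app:plugin}

\begin{proof}
We prove $(\rho,6\delta)$-accuracy. The theorem follows by replacing $\delta$ with $\delta/6$.

\emph{Step 1: splitting $\mu$.} Choose finitely many disjoint Borel cells of diameter at most $\eps$ with total measure at least $1-\delta$. Move the mass of each cell to one of its points, and normalize to get a finitely supported measure $\nu$. Run the cutting procedure on $\nu$ with all $1$-Lipschitz functions, $w=3\eps$ and $\eta=0$. Then $s=6\eps L/\delta$, and every heavy region $A$ satisfies
\begin{equation}\label{eq:useindex}
D(\nu_A)\le2s\Delta .
\end{equation}
Choose $x_0$ with $\E_{\nu_A}\|X-x_0\|\le D(\nu_A)$. By Markov's inequality, a median of $\|X-x_0\|$ is at most $4s\Delta$. By Lemma~\ref{lem:cut}, the ball around $x_0$ of radius $4s\Delta+s\ln(2/\delta)$ has $\nu_A$-measure at least $1-\delta$. Intersect $A$ with this ball.

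Now replace each region by the union of the cells whose chosen points it contains. We obtain finitely many \emph{pieces}, heavy or light according to the region they came from, with these properties:
\begin{itemize}
\item points in different pieces are more than $\eps$ apart;
\item each light piece has $\mu$-measure at most $\delta$;
\item there are at most $1/\delta$ heavy pieces, each of diameter at most $C_\delta\Delta\eps\le\rho\eps$;
\item the complement $B$ of all the pieces has $\mu(B)\le3\delta$.
\end{itemize}
In particular, every union $E$ of pieces satisfies $E_\eps\subseteq E\cup B$.

Under the hypothesis of Corollary~\ref{cor:none}, the heavy pieces also have measure at most $\delta$. If $\alpha\le1-3\delta$, some union $E$ of pieces has measure in $[\alpha,\alpha+\delta]$, and then $\mu(E_\eps)\le\alpha+4\delta$. For larger $\alpha$ the corollary is trivial.

\emph{Step 2: the upper bound.} Let $\hat h=h(\emp,\alpha,\rho\eps)$. The upper bound is trivial if $\alpha+\delta>1$. Otherwise fix a set $F$ with $\mu(F)\ge\alpha+\delta$ and $\mu(F_{\rho\eps})\le h(\mu,\alpha+\delta,\rho\eps)+\delta$. Let $U$ be the union of the light pieces. Consider the sets $F$, $F_{\rho\eps}$, $U$, $B$ and all unions of heavy pieces. There are at most $2^{1/\delta}+4$ of them, and they do not depend on $S$. By Hoeffding's inequality, with probability at least $1-\gamma$ the measures $\emp$ and $\mu$ differ by at most $\delta$ on each. Assume this event. Then $\emp(F)\ge\alpha$, so $\hat h\le h(\mu,\alpha+\delta,\rho\eps)+2\delta$.

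\emph{Step 3: the lower bound.} Let $W$ be a set that attains $\hat h$. Let $H$ be the union of the heavy pieces that meet $W$, and let $a=\emp(W\cap U)$. By the diameter bound, $H\subseteq W_{\rho\eps}$. Since $\emp(B)\le4\delta$, we have
\[
\alpha-4\delta\le\emp(H)+a\le\hat h .
\]
The light pieces have measure at most $\delta$ each, and $\mu(U)\ge a-\delta$. So some union $U'$ of light pieces, possibly empty, has $a-\delta\le\mu(U')\le a$. The set $E=H\cup U'$ satisfies $\mu(E)\ge\alpha-6\delta$ and $\mu(E_\eps)\le\mu(E)+3\delta\le\hat h+4\delta$. Hence $h(\mu,\alpha-6\delta,\eps)\le\hat h+4\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:index}}

\begin{proof}
The lower bounds follow from cases 1 and 3 of Lemma~\ref{lem:hard}, since $D(\nu)\ge r(1-\pi)$.

For the upper bounds, let $\nu$ be finitely supported with $\sigma(\nu)=1$. A linear functional $t$ of dual norm at most $1$ is $1$-Lipschitz, so $\E\ip t{X-X'}^2\le2$. Lemma~\ref{lem:trace} with $Z=X-X'$ gives $D(\nu)\le\sqrt{2n}$. This also settles $\ell_p$ for $p\le2$.

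Let $p\ge2$, so that $\bar p\le p$. Take $\nu'$ from Lemma~\ref{lem:core}, and let $M$ be a vector of coordinate medians under $\nu'$. The coordinates are $1$-Lipschitz, so $\E_{\nu'}|X_i-M_i|^{\bar p}\le2\,\Gamma(\bar p+1)\,576^{\bar p}$. Therefore
\[
D(\nu)\le4+2\,\E_{\nu'}\|X-M\|_{\bar p}\le C\,\bar p\,n^{1/\bar p}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorems~\ref{thm:boxes} and~\ref{thm:poly}}

\begin{proof}
We prove \eqref{eq:region} with $7\delta$ in place of $\delta$, assuming $\alpha\le1-7\delta$. The theorems follow by rescaling $\delta$.

\emph{The algorithm.} Draw a sample $S$ of size $m$. For Theorem~\ref{thm:boxes}, let $\cF$ consist of the coordinate functions and their negatives. For Theorem~\ref{thm:poly}, let $\cF$ consist of a norming functional of $x-x'$ for each pair $x,x'\in S$, and their negatives. Run the cutting procedure on $\emp$ with $w=\eps$ and $\eta=\delta^2/(16n)$. Output a union $E$ of regions that minimizes $\emp(E)$ subject to $\emp(E)\ge\alpha$. Such a union exists because the regions have total empirical measure at least $1-\delta$.

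To find a cut it suffices to try thresholds that are values of $f$ at sample points. The last step is a subset-sum problem with integer weights at most $m$. So the number of operations is polynomial in $m$ and $n$.

\emph{Heavy regions are nearly bounded.} We claim that for each heavy region $A$, some ball of radius $R\le\rho\eps/2$ has measure at least $1-\delta$ under $\nu=(\emp)_A$. Here $s=2\eps L/\delta\le C\eps/\delta^2$.

For Theorem~\ref{thm:boxes}, let $M$ be a vector of coordinate medians, and let $u_0=s\ln(1/\eta)$. By Lemma~\ref{lem:cut}, all $|X_i-M_i|$ are less than $u_0$ except with probability $2n\eta\le\delta/2$. The same lemma gives
\[
\E\big[|X_i-M_i|^{\bar p}\,\mathbf 1\{|X_i-M_i|<u_0\}\big]\le2\,\Gamma(\bar p+1)\,s^{\bar p}.
\]
Sum over $i$ and apply Markov's inequality. Since $\|\cdot\|_p\le\|\cdot\|_{\bar p}$, the claim holds with $R=2\bar p\,n^{1/\bar p}s/\sqrt\delta$.

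For Theorem~\ref{thm:poly}, let $R=6s\sqrt n/\delta$, and let $X,X'\sim\nu$ be independent. Put $Z=(X-X')/\|X-X'\|$ if $\|X-X'\|>R$, and $Z=0$ otherwise. For $f\in\cF$ with median $M$, Lemma~\ref{lem:cut} gives
\[
\E f(Z)^2\le4\,\E\min\Big\{1,\frac{(f(X)-M)^2}{R^2}\Big\}\le8\eta+\frac{16s^2}{R^2}\le\frac{\delta^2}n .
\]
The family $\cF$ contains a norming functional of every value of $Z$. So Lemma~\ref{lem:trace} gives $\Pr[\|X-X'\|>R]=\E\|Z\|\le\delta$. Some value of $X'$ is then the center of the required ball.

\emph{Generalization.} The number of cuts is at most $K=16nL/\delta^3$. Hence $E$ and the discarded set $B$ are computed by decision trees with at most $2K$ half-space tests. Such trees induce at most $(2m)^{CnK}$ subsets of any $m$ points. By the Vapnik--Chervonenkis inequality, there is $m=\mathrm{poly}(n,1/\delta)$ such that, with probability $0.995$, the measures $\emp$ and $\mu$ differ by at most $\delta$ on all such sets. Also fix in advance a set $F$ with $\mu(F)\ge\alpha+3\delta$ and $\mu(F_{\rho\eps})\le h_0+\delta$, where $h_0=h(\mu,\alpha+3\delta,\rho\eps)$. With probability $0.995$ we have $\emp(F)\ge\alpha+2\delta$ and $\emp(F_{\rho\eps})\le h_0+2\delta$. Assume both events.

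\emph{Comparison with $F$.} Call the intersection of a heavy region with its ball the \emph{core} of that region. Let $H$ be the union of the heavy regions whose cores meet $F$. Let $a$ be the empirical measure of the part of $F$ that lies in light regions. The set $B$ has empirical measure at most $\delta$, and so does the union of the parts of heavy regions outside their cores. Cores have diameter at most $\rho\eps$. Therefore
\[
\emp(F)-2\delta\le\emp(H)+a\le\emp(F_{\rho\eps})+\delta .
\]
Add to $H$ light regions of total empirical measure between $a$ and $a+\delta$. The resulting union has empirical measure between $\alpha$ and $h_0+4\delta$. Hence the output satisfies $\alpha\le\emp(E)\le h_0+4\delta$. Finally, $\mu(E)\ge\alpha-\delta$, and $E_\eps\subseteq E\cup B$ gives $\mu(E_\eps)\le h_0+7\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:noise}}

The idea is as follows. If no short random move changes a feature map much, then a Gaussian perturbation of the distance function yields a Lipschitz function of large variance.

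\begin{proof}
We may assume that all points have positive mass. Let $\Pi$ be the set of laws of exchangeable pairs $(X,Y)$ with marginals $\nu$ and $\E\,d(X,Y)\le48\sigma\sqrt k$. Let $\Phi:\cX\to\R^N$ be constant on each cell, with $\E_\nu\Phi=0$ and $\E_\nu|\Phi|^2=1$. We first show that some pair in $\Pi$ satisfies
\begin{equation}\label{eq:decor}
\E|\Phi(X)-\Phi(Y)|^2\ge1/16 .
\end{equation}

\emph{Step 1: duality.} Put $\lambda=6\sqrt k$ and $r=2\sigma\lambda$. Let $v$ be the maximum of
\[
\E\big[\,|\Phi(X)-\Phi(Y)|^2-d(X,Y)/r\,\big]
\]
over all couplings of $\nu$ with itself. By symmetry, an exchangeable pair attains it. If $v\ge1/16$, this pair satisfies \eqref{eq:decor}. It also lies in $\Pi$, because $\E\,d(X,Y)\le r\,\E|\Phi(X)-\Phi(Y)|^2\le4r$.

So suppose $v<1/16$. Apply Kantorovich duality and average the two potentials. This gives a function $a$ with $\E_\nu a<1/32$ and
\begin{equation}\label{eq:dual}
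|\Phi(x)-\Phi(y)|^2\le d(x,y)/r+a(x)+a(y)\qquad\text{for all }x,y .
\end{equation}

\emph{Step 2: a random Lipschitz function.} Let $g$ be a standard Gaussian vector in $\R^N$, and define
\[
F_g(x)=\max_{y\in\cX}\Big[\ip g{\Phi(y)}-\lambda\big(d(x,y)/r+a(y)\big)\Big].
\]
For every $g$ this function has Lipschitz constant at most $\lambda/r=1/(2\sigma)$. Hence
\begin{equation}\label{eq:varupper}
\Var_\nu F_g\le1/4 .
\end{equation}

\emph{Step 3: the maximizer has nearly the same feature.} Fix $x$. Let $y=y(x,g)$ be the first maximizer in some fixed order, and put $\xi=|\Phi(y)-\Phi(x)|$. Let $M$ be the positive part of the maximum of $\ip g{z-\Phi(x)}/|z-\Phi(x)|$ over the values $z\ne\Phi(x)$ of $\Phi$. There are at most $e^k$ such values, so $\Pr[M>u]\le e^{k-u^2/2}$ and $\E M^2\le2k+2\le4k$.

Comparing the maximizer with the candidate $x$ gives $d(x,y)/r+a(y)\le a(x)+M\xi/\lambda$. With \eqref{eq:dual} we get
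\[
\xi^2\le2a(x)+M\xi/\lambda,\qquad\text{and hence}\qquad\xi^2\le4a(x)+M^2/\lambda^2 .
\]
Let $\Psi(x)=\E_g\Phi(y(x,g))$. Averaging over $g$ and over $x\sim\nu$ gives $\E_\nu|\Psi-\Phi|^2\le1/8+1/9<1/4$. Since $\Phi$ is centered and has norm $1$, the triangle inequality yields
\[
\E_\nu|\Psi-\E_\nu\Psi|^2>1/4 .
\]

\emph{Step 4: the variance is large.} For fixed $x$, the map $g\mapsto F_g(x)$ is piecewise linear, with gradient $\Phi(y(x,g))$ almost everywhere. Gaussian integration by parts gives $\E_g[g\,F_g(x)]=\Psi(x)$. The coordinates of $g$ are orthonormal in $L^2$, so Bessel's inequality gives
\[
\E_g\big(F_g(x)-\E_\nu F_g\big)^2\ge|\Psi(x)-\E_\nu\Psi|^2 .
\]
Averaging over $x$ gives $\E_g\Var_\nu F_g>1/4$. This contradicts \eqref{eq:varupper} and proves \eqref{eq:decor}.

\emph{Step 5: one pair for all functions.} The left side of \eqref{eq:decor} is bilinear in the law of the pair and the Gram matrix of $\Phi$. Both range over compact convex sets. By the minimax theorem, a single pair $(X_0,Y_0)$ in $\Pi$ satisfies \eqref{eq:decor} for all admissible $\Phi$. (If there is only one cell, take $Y_0=X_0$.)

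Given $(X_0,Y_0)$, draw $X$ and $Y$ independently from $\nu$ conditioned on the cells of $X_0$ and $Y_0$ respectively. The new pair is exchangeable with marginals $\nu$, and $\E\,d(X,Y)\le52\sigma\sqrt k$. For any $f$, let $\bar f$ be its conditional expectation given the cell. Then
\[
\E(f(X)-f(Y))^2=\E(\bar f(X_0)-\bar f(Y_0))^2+2\,\E_\nu(f-\bar f)^2\ge\tfrac1{16}\Var_\nu f .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dimension}}

\begin{proof}
Translate $\nu$ so that it has mean zero, and apply Theorem~\ref{thm:noise} to its support. Define the Markov operator $Pf(x)=\frac12f(x)+\frac12\E[f(Y)\mid X=x]$. It is self-adjoint and positive semidefinite on $L^2(\nu)$. For $f$ of mean zero,
\[
\E_\nu[f\,Pf]=\E_\nu f^2-\tfrac14\E(f(X)-f(Y))^2\le\tfrac{63}{64}\,\E_\nu f^2 .
\]
So $P$ has norm at most $63/64$ on such functions.

Let $X_0,\dots,X_J$ be the stationary chain with transition operator $P$, where $J=\lceil32\ln(e+n/k)\rceil$. Let $Z=\E[X_J\mid X_0]$. Each step has expected length at most $26\sigma\sqrt k$, so
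\[
\E\|X_0-Z\|\le\E\|X_0-X_J\|\le26J\sigma\sqrt k .
\]
For every $t$ of dual norm at most $1$ we have $\E\ip tZ^2\le(63/64)^{2J}\sigma^2\le\sigma^2k/n$. Lemma~\ref{lem:trace} gives $\E\|Z\|\le\sigma\sqrt k$. Therefore
\[
D(\nu)\le2\,\E\|X_0\|\le(52J+2)\,\sigma\sqrt k .
\]

For $1\le p\le2$ the $\ell_p$ metric has negative type. That is, $\|x-y\|_p=|\varphi(x)-\varphi(y)|^2$ for some map $\varphi$ into a Hilbert space. Applying Theorem~\ref{thm:noise} to each coordinate of $\varphi$ gives
\[
D(\nu)=2\,\E_\nu|\varphi-\E_\nu\varphi|^2\le32\,\E\|X-Y\|_p\le C\sigma\sqrt k .
\]

For the last assertion, choose the cells in Appendix~\ref{app:plugin} inside the $e^k$ balls that support $\mu$. For each heavy region $A$ we have $\sigma(\nu_A)\le2s$, and $\nu_A$ has dimension at most $k$ at scale $2s$ because $2s\ge\eps$. So \eqref{eq:useindex} holds with $\Delta_k$ in place of $\Delta$. Apart from this inequality, that proof uses only $\Delta\ge1$.
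\end{proof}

\section{Proofs of Theorems in Section~\ref{sec:optimal}}\label{app:optimal}

The first two proofs use the following fact about resampling. Draw $S\sim\nu^M$, and then draw $m$ independent samples from $\emp$. Conditioned on no index of $S$ being drawn twice, the result has law $\nu^m$. So its law is within total variation distance $m^2/(2M)$ of $\nu^m$.

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
By scaling we may take $\eps=12$. For each item, take $\nu,r,\pi$ from the corresponding case of Lemma~\ref{lem:hard}, and choose the constant $c$ so that the hypothesis implies $\rho\eps\le r$. In item 2, the hypothesis $1\le\rho\le c\Delta$ also ensures $\Delta\ge C$.

By \eqref{eq:sep}, applied to a set and the complement of its expansion,
\[
h(\nu,0.15,12)\ge1-\frac1{0.15\cdot144}>0.95 .
\]
So under $\nu^m$ the estimate is at least $0.85$ with probability at least $2/3$.

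Now let $S\sim\nu^M$ with $M=20m^2$. Except with probability $M^2\pi/2=200m^4\pi$, the points of $S$ are more than $r$ apart. In that event $h(\emp,0.35,\rho\eps)\le0.35+1/M\le0.4$, so an accurate estimate for $\emp$ is at most $0.5$. On resampled data, the estimate is therefore at least $0.85$ with probability at most $1/3+200m^4\pi$. The two laws of the data differ by at most $1/40$. Hence $200m^4\pi\ge0.3$, which gives $m\ge\pi^{-1/4}/6$. This proves items 1--4. For item 4, note that both $\nu$ and $\emp$ are supported on at most $2^k$ points.

Finally, let $m\le n^A$ with $n$ large. Item 1 gives $\rho>c\ln n$. By item 2, either $\rho>c\Delta$ or $\Delta\le CA\ln n$. In both cases $\rho\ge c\Delta/A$, after decreasing $c$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lowercert}}

\begin{proof}
Evaluate $T$ on $m$ samples from $\emp$, where $S\sim\mu^M$. The certificate is valid for the distribution $\emp$, so $T\le h(\emp,\alpha,\eps)$ with probability at least $0.9$. Replacing the resampled data by a sample from $\mu^m$ changes $\Pr[T>\beta]$ by at most $m^2/(2M)$.
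\end{proof}

\subsection{Proof of Theorem~\ref{thm:uppercert}}

\begin{proof}
Let $T'$ be the median of a sufficiently large odd constant number of independent runs of $T$. For a suitable integer $m'\le C(m+\delta^{-2})$, every distribution $\nu$ and $S\sim\nu^{m'}$, each of the following events has probability at least $0.99$:
\begin{enumerate}
\item[(a)] $T'(S)\ge h(\nu,\alpha,\eps)$;
\item[(b)] $T'(S)\le\beta(\nu)$;
\item[(c)] $\emp$ and $\nu$ differ by at most $\delta/2$ on each of two sets fixed in advance.
\end{enumerate}
The learner will use $Jm'$ samples, where $J=\lceil200\,m'b\rceil$. There are finitely many deterministic learners with this sample size. By the minimax theorem, it suffices to show that for every finitely supported prior on $\mu$, one of them succeeds with probability at least $0.9$ on average over the prior.

Draw $\mu$ from the prior, and let $X_1,X_2,\dots$ be independent samples from $\mu$. Let $\nu_t$ be the conditional law of $X_{t+1}$ given $X_1,\dots,X_t$, and let $H_t=H(X_{t+1}\mid X_1,\dots,X_t)$ be the conditional entropy. The sequence $(X_i)$ is exchangeable, so $b\ge H_0\ge H_1\ge\dots\ge0$. Hence there is $t\in\{0,m',\dots,(J-1)m'\}$, depending only on the prior, with $H_t-H_{t+m'}\le b/J$. The learner outputs a set $E$ that attains $h(\nu_t,\alpha,\eps)$.

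For the analysis, let $S=(X_{t+1},\dots,X_{t+m'})$. Given $X_1,\dots,X_t$, each entry of $S$ has law $\nu_t$. By the chain rule,
\[
\E\,\mathrm{KL}\big(\mathrm{Law}(S\mid X_1,\dots,X_t)\,\big\|\,\nu_t^{m'}\big)=\sum_{i=0}^{m'-1}(H_t-H_{t+i})\le\frac{m'b}J\le\frac1{200}.
\]
By Pinsker's inequality, drawing $S$ from $\nu_t^{m'}$ instead changes the joint law of $(X_1,\dots,X_t,S)$ by at most $0.05$ in total variation.

If $S$ were drawn from $\nu_t^{m'}$, then (a) and (c) would hold for $\nu_t$ and the sets $E,E_\eps$ with probability at least $0.98$. These events depend only on $(X_1,\dots,X_t,S)$ and the independent randomness of $T'$. So under the true law they hold with probability at least $0.93$. Also, given $\mu$, the sample $S$ has law $\mu^{m'}$ and is independent of $E$. So (b) and (c) hold for $\mu$ and the same two sets with probability at least $0.98$. With probability at least $0.91$ all four events occur, and then
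\[
\mu(E)\ge\nu_t(E)-\delta\ge\alpha-\delta,\qquad
\mu(E_\eps)\le h(\nu_t,\alpha,\eps)+\delta\le T'(S)+\delta\le\beta(\mu)+\delta .
\]

For classification, the learner outputs a classifier of least adversarial risk under $\nu_t$. The proof is the same, with $E_\eps$ replaced by the set of labeled examples on which that classifier can be attacked.
\end{proof}

\end{document}
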